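# Asymmetric least squares converges on every data set exactly when |2τ − 1| ≤ π/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expectile regression at level $\tau$ is usually computed by iteratively reweighted least squares (IRLS), which is Newton's method without a line search. We determine exactly when this algorithm is guaranteed to work. It terminates at the minimizer for every data set, quadratic penalty and starting point if and only if $|2\tau-1|\le\pi/4$. Outside this range, which excludes the common levels $0.1$ and $0.9$, it can cycle even on i.i.d. data and from the ordinary least squares fit. We also find the threshold for cycles of each period, and the exact worst-case linear rate. The proofs rest on a sharp inequality for the square root of the discrete Laplacian, acting on the iteration index. The same inequality gives the sharp condition number $(4+\pi)/(4-\pi)$ for Newton's method on losses with monotone curvature and for the active-set method in nonnegative least squares. For absolute value equations, it closes the gap between the known constants $1/3$ and $1/2$ at $0.4851\ldots$

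## 1 INTRODUCTION

Expectile regression (Newey and Powell, 1987) fits a linear predictor under a squared loss that weights positive residuals by $\tau$ and negative residuals by $1-\tau$. This loss is used in risk measurement (Ziegel, 2016), baseline correction (Eilers and Boelens, 2005) and offline reinforcement learning (Kostrikov et al., 2022). For linear and spline models, the standard solver sets the weights from the signs of the current residuals, solves the weighted least squares problem, and repeats (Efron, 1991; Schnabel and Eilers, 2009; Cao and Wang, 2026).

Convexity of the objective does not imply that this iteration converges, because the weighted problem does not majorize it. Without covariates, the iteration is a scalar Newton method and converges at every level (Daouia et al., 2024). With covariates, comparing the largest and smallest curvature of the loss gives descent only for $1/3<\tau<2/3$.

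The strongest results we know concern the closely related Newton iteration for the absolute value equation $Az-|z|=b$. Mangasarian (2009) proved convergence when $\|A^{-1}\|<1/4$. Griewank et al. (2015) and Bello Cruz et al. (2016) improved this to $1/3$, and the former gave cycles at norms just above $1/2$. For expectiles, the constant $1/3$ translates into $1/5<\tau<4/5$. Cycles are also known for active-set methods (Ben Gharbia and Gilbert, 2012; Curtis et al., 2015). To our knowledge, the exact boundary was not known for any of these problems.

**Contributions** We show that IRLS terminates on all data exactly when $|2\tau-1|\le\pi/4$, and we locate the threshold for each period (Theorem 1). The failure survives random sampling, an intercept and the default initialization (Theorem 2). Inside the range, we obtain the exact worst-case rate (Theorem 3). Corollaries 1 and 2 give sharp constants for three other Newton methods.

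Two general techniques come from earlier work. One is to certify stability with a multiplier acting in time (Zames and Falb, 1968), weighted exponentially to obtain rates (Lessard et al., 2016). The other is to build worst cases from Gram matrices (Drori and Teboulle, 2014), using cyclic symmetry for cycles (Goujaud et al., 2023). Our main new ingredient is Proposition 1, which identifies an optimal multiplier for a nonlinearity that uses the sign of the *previous* iterate.

**Notations** We write $\|\cdot\|$ for the Euclidean and spectral norms. Products and absolute values of vectors are entrywise. A *sign vector* of $r$ is any $\sigma$ with entries in $[-1,1]$ such that $\sigma r=|r|$. The unit sequence at index $j$ is $\delta_j$, and $\hat f(\omega)=\sum_k f_ke^{-ik\omega}$.

## 2 EXPECTILE REGRESSION AND NEWTON ITERATIONS

### 2.1 Overview of Asymmetric Least Squares

Let $X\in\mathbb R^{n\times d}$, $y\in\mathbb R^n$ and $\tau\in(0,1)$. We define the *asymmetry* and the *conditioning* of the loss by
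$$\gamma=2\tau-1,\qquad \kappa=\frac{1+|\gamma|}{1-|\gamma|}.$$
We allow a penalty $\Omega(\theta)=\theta^\top Q\theta+2\langle q,\theta\rangle$, with $Q\succeq0$ and $X^\top X+Q\succ0$. This covers ridge, spline and kernel regression. The estimator minimizes
$$\sum_{i=1}^n(1+\gamma\operatorname{sgn}r_i)\,r_i^2+\Omega(\theta),\qquad r=y-X\theta .$$

> **Algorithm 1 (IRLS).** Input: a starting point $\theta_0$. For $k=0,1,\dots$:
> 1. Choose a sign vector $\sigma_k$ of $r_k=y-X\theta_k$.
> 2. Set $\theta_{k+1}=\arg\min_\theta\sum_i(1+\gamma\sigma_{k,i})(y-X\theta)_i^2+\Omega(\theta)$.

Throughout, signs of zero residuals may be assigned by any rule that takes finitely many values.

### 2.2 Dissipative Systems

The analysis uses only one property of the normal equations.

**Assumption 1 (Dissipativity).** *$\mathcal A\subset\mathbb R^n\times\mathbb R^n$ is an affine subspace of dimension $n$, and $\langle r-r',s-s'\rangle\le0$ for all $(r,s),(r',s')\in\mathcal A$.*

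A *solution* is a vector $r^*$ such that $(r^*,s^*)\in\mathcal A$, where $s^*=r^*+\gamma|r^*|$. A *Newton sequence* starts from any $r_0\in\mathbb R^n$ and satisfies
$$(r_k,s_k)\in\mathcal A,\qquad s_k=(1+\gamma\sigma_{k-1})\,r_k\qquad(k\ge1),\tag{1}$$
where $\sigma_k$ is a sign vector of $r_k$. It is a *$K$-cycle* if $(r_k,\sigma_k)$ is $K$-periodic and $r_k$ is not constant.

Each step is uniquely defined, because the direction space of $\mathcal A$ meets the graph of a positive diagonal matrix only at $0$. There is at most one solution, because $r\mapsto r+\gamma|r|$ is strictly increasing. If $\sigma_k$ is a sign vector of $r^*$, then $r_{k+1}=r^*$. In particular, a sequence that reaches $r^*$ stays there.

**Example 1 (IRLS).** Let $\mathcal A=\{(y-X\theta,s):X^\top s=Q\theta+q\}$. Since $X^\top X+Q\succ0$, this space has dimension $n$, and each of its points determines $\theta$. Moreover,
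$$\langle r-r',s-s'\rangle=-(\theta-\theta')^\top Q(\theta-\theta')\le0.$$
The residuals of Algorithm 1 form a Newton sequence, and the solution is the residual of the minimizer.

## 3 ANALYSIS OF IRLS

### 3.1 An Inequality for Lagged Signs

We follow one residual coordinate through time, in one of two settings.

- **The circle.** Time is $\mathbb Z/K\mathbb Z$ with $K\ge2$, and we set $\nu=1$.
- **The line.** Time is $\mathbb Z$, and $\nu\in(0,1)$ is a parameter.

Let $t_k=\nu^{-k}$ and define the convolution operators
$$(Df)_k=\nu f_k-f_{k-1},\qquad \Lambda=(D^\top D)^{1/2}.$$
The symbol of $\Lambda$ is $|\nu-e^{-i\omega}|$. On the circle, $\Lambda$ is the square root of the discrete Laplacian, and its null space consists of the constants. We write $\|f\|_\Lambda^2=\langle f,\Lambda f\rangle$, and set
$$L(\nu)=\frac1{2\pi}\int_0^{2\pi}|1-\nu e^{i\omega}|\,d\omega,\qquad \gamma_K=\frac K2\tan\frac{\pi}{2K}.$$
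Note that $L(1)=4/\pi$, and that $\gamma_K$ decreases strictly from $\gamma_2=1$ to the limit $\pi/4$.

**Lemma 1 (Entries of $\Lambda$).** *The off-diagonal entries of $\Lambda$ are strictly negative, and $\Lambda t=0$ with absolute convergence. The diagonal entries equal $\nu\lambda$, where $\lambda=1/\gamma_K$ on the circle and $\lambda=L(\nu)/\nu$ on the line. In both cases $\lambda\ge1$.*

**Proposition 1 (Lagged Sign Inequality).** *Let $(r_k)$ be a real sequence with signs $\sigma_k\in[-1,1]$, $\sigma_kr_k=|r_k|$. On the line, assume that $r_k=c$ for all but finitely many $k$. On the circle, set $c=0$. Define*
$$f_k=t_k(r_k-c),\qquad v_k=t_k(\sigma_{k-1}r_k-|c|).$$
*Then $|\langle v,\Lambda f\rangle|\le\lambda\|f\|_\Lambda^2$.*

Both statements are proved in Appendix A.

### 3.2 Cycles and Finite Termination

**Theorem 1 (Sharp Threshold).** *Under Assumption 1, the following hold.*

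*(i) If $|\gamma|<\gamma_K$, there is no $K$-cycle.*

*(ii) If $|\gamma|\le\pi/4$, every Newton sequence reaches the solution in finitely many steps.*

*(iii) If $|\gamma|>\gamma_K$, there is an unpenalized data set with $n=3K$ and $d=K-1$ on which Algorithm 1 has a cycle of least period $K$. No residual along this cycle is zero.*

*Hence Algorithm 1 converges for all data and all starting points if and only if $|2\tau-1|\le\pi/4$.*

**Proof of (i) and (ii).** Suppose that $(r_k,\sigma_k)$ satisfies (1) on the circle. Since $\Lambda\succeq0$ and $\Lambda\mathbf 1=0$, the matrix $\Lambda$ is a sum of terms $aa^\top$ with $\sum_ka_k=0$. For such $a$, the pair $(\sum_ka_kr_k,\sum_ka_ks_k)$ lies in the direction space of $\mathcal A$. Assumption 1, followed by Proposition 1 in each coordinate, gives
$$0\ \ge\ \sum_{j,k}\Lambda_{jk}\langle r_j,s_k\rangle\ \ge\ \Big(1-\frac{|\gamma|}{\gamma_K}\Big)\sum_{j,k}\Lambda_{jk}\langle r_j,r_k\rangle .$$
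If $|\gamma|<\gamma_K$, the last sum vanishes, so $r_k$ is constant. This proves (i).

For (ii), there are finitely many sign vectors, so $\sigma_j=\sigma_k$ for some $j<k$. If $k=j+1$, then $s_k=r_k+\gamma|r_k|$, and $r_k$ is the solution. Otherwise the iterates $j+1,\dots,k$ satisfy (1) on a circle of length $K=k-j$. Since $|\gamma|\le\pi/4<\gamma_K$, we get $r_{k-1}=r_k$, and again $r_k$ is the solution. ∎

Part (iii) is proved in Appendix B. Table 1 lists the first thresholds. For instance, at $\tau=0.1$ the shortest possible cycle has period seven.

*Table 1: Levels Below Which a Cycle of Period $K$ Exists.*

| $K$ | 3 | 4 | 5 | 6 | 7 | $\to\infty$ |
|---|---|---|---|---|---|---|
| $(1-\gamma_K)/2$ | 0.0670 | 0.0858 | 0.0939 | 0.0981 | 0.1006 | 0.1073 |

The cycles are stable under perturbation of the data. They therefore also occur when the algorithm is run in the usual way.

**Theorem 2 (Cycling on Random Samples).** *Let $|\gamma|>\pi/4$. There are a finitely supported distribution of $(x,y)$, whose first covariate is the constant $1$, and constants $C,c>0$ with the following property. On $n$ i.i.d. draws, with probability at least $1-Ce^{-cn}$, the unpenalized Algorithm 1 started from ordinary least squares enters a cycle.*

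### 3.3 Rate Analysis

For $0<|\gamma|<\pi/4$, let $\mu\in(0,1)$ be the solution of
$$\mu=|\gamma|\,L(\mu).\tag{2}$$
To see that it exists and is unique, note that
$$\frac{L(\nu)}{\sqrt\nu}=\frac1{2\pi}\int_0^{2\pi}\sqrt{\nu+\nu^{-1}-2\cos\omega}\;d\omega\tag{3}$$
is decreasing on $(0,1]$. Hence $L(\nu)/\nu$ decreases strictly from $\infty$ to $4/\pi$. Since $L\ge1$, we have $\mu\ge|\gamma|$.

**Theorem 3 (Exact Worst-Case Rate).** *Let $0<|\gamma|<\pi/4$ and $k\ge1$. Let $E_k$ be the supremum of $\|r_k-r^*\|/\|r_0-r^*\|$ over all $n$, all $\mathcal A$ satisfying Assumption 1, and all Newton sequences with $r_0\ne r^*$. Then*
$$\mu^k\ \le\ E_k\ \le\ \frac{440\,(k+1)}{1-\mu}\,\mu^{k-1}.$$
*In particular, $E_k^{1/k}\to\mu$. The lower bound already holds over unpenalized runs of Algorithm 1.*

The proof is in Appendix C. For $\tau=0.25$, $0.2$ and $0.15$, the rate $\mu$ is about $0.537$, $0.669$ and $0.826$.

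**Remark 1.** For Algorithm 1, $\|r_k-r^*\|=\|X(\theta_k-\theta^*)\|$. The bound does not depend on $n$, $d$, the penalty or the conditioning of $X$. Once the error is below the smallest nonzero $|r_i^*|$, the next iterate is exact.

## 4 OTHER UNDAMPED NEWTON METHODS

The threshold $\gamma=\pi/4$ corresponds to the two constants
$$\kappa_\star=\frac{4+\pi}{4-\pi}=8.3195\ldots,\qquad \rho_\star=\frac{4-\sqrt{16-\pi^2}}{\pi}=0.4851\ldots$$
The following results are proved in Appendix D.

**Smooth Losses** Consider $F(\theta)=\sum_i\ell_i(\langle x_i,\theta\rangle)+\Omega(\theta)/2$, where each $\ell_i$ is $C^2$ and $0<m\le\ell_i''\le M$. In general, undamped Newton steps can cycle as soon as $M/m>2$. A one-dimensional example is obtained by smoothing an even loss with curvature $M$ on $[-1,1]$ and $m$ elsewhere. Monotone curvature raises the threshold to $\kappa_\star$.

**Corollary 1 (Monotone Curvature).** *Assume that each $\ell_i''$ is monotone and that $1<M/m<\kappa_\star$. Then Newton's method with unit steps converges from every start. The ratio $\|X(\theta_k-\theta^*)\|/\|X(\theta_0-\theta^*)\|$ obeys the upper bound of Theorem 3 with $\gamma=(M-m)/(M+m)$. For every ratio $M/m>\kappa_\star$, the method can cycle.*

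**Piecewise Linear Systems** The generalized Newton method for $Az-|z|=b$ is
$$z_{k+1}=(A-\operatorname{diag}(\operatorname{sgn}z_k))^{-1}b.$$

The primal-dual active-set method (Hintermüller et al., 2002) minimizes $\frac12x^\top Hx+\langle h,x\rangle$ over $x\ge0$, where $H\succ0$. Given a free set, it solves $w=Hx+h$ with $w_i=0$ on that set and $x_i=0$ off it. The next free set is $\{i:x_i>w_i\}$. Up to ties, this is the full exchange rule used for nonnegative matrix factorization by Kim and Park (2011).

**Corollary 2 (Sharp Constants).**

*(i) The generalized Newton method terminates at the solution from every start if $\|A^{-1}\|\le\rho_\star$. For each $\rho\in(\rho_\star,1)$, it can cycle with a symmetric $A$ such that $\|A^{-1}\|=\rho$.*

*(ii) The active-set method terminates at the minimizer from every start if $H$ has condition number at most $\kappa_\star$. It can cycle at every larger condition number.*

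**Remark 2.** Part (ii) applies to the squared-hinge support vector machine, which minimizes $\|\theta\|^2+C\sum_i(1-y_i\langle x_i,\theta\rangle)_+^2$ (Mangasarian, 2002). Let $Z$ have rows $y_ix_i^\top$. Unit Newton steps are the active-set method with $H=I+CZZ^\top$ and $h=-\mathbf 1$, through $\theta=CZ^\top x$ and $x-w=\mathbf 1-Z\theta$. So no line search is needed when $C\|X\|^2\le2\pi/(4-\pi)$. We do not claim sharpness for this special right-hand side.

## 5 NUMERICAL EXAMPLE

The following cycle at $\tau=0.05$ can be checked in integer arithmetic. The weights are proportional to $1$ on positive residuals and $19$ on negative ones. Let
$$\begin{aligned}
r_0&=(13,\,65,\,-5,\ \ -65,\,-13,\,1,\ \ 1,\,5,\,13),\\
r_1&=(65,\,-5,\,13,\ \ -13,\,1,\,-65,\ \ 5,\,13,\,1),\\
r_2&=(-5,\,13,\,65,\ \ 1,\,-65,\,-13,\ \ 13,\,1,\,5).
\end{aligned}$$
Take $y=r_0$ and $X=[\,r_0-r_1,\ r_0-r_2\,]$. Weighting $r_1$ according to the signs of $r_0$ gives
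$$s_1=(65,\,-5,\,247,\ \ -247,\,19,\,-65,\ \ 5,\,13,\,1).$$
Its inner product with each of $r_0,r_1,r_2$ is $15111$. Thus $X^\top s_1=0$, and Algorithm 1 maps $r_0$ to $r_1$. Rotating each block of three coordinates gives the other two steps. The coefficients therefore cycle through $(0,0)$, $(1,0)$ and $(0,1)$.

## 6 CONCLUSION

We have determined the worst-case behaviour of IRLS for expectile regression. For $\tau$ between $1/2-\pi/8$ and $1/2+\pi/8$ it needs no safeguard, and in the interior of this range its rate is given by (2). At every other level, an implementation meant for arbitrary data needs a safeguard such as a line search. Our counterexamples are constructed, and we leave open which natural conditions on the design exclude cycles at extreme levels.

## References

- Bello Cruz, Ferreira and Prudente (2016). On the global convergence of the inexact semi-smooth Newton method for absolute value equation. *Comput. Optim. Appl.*
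- Ben Gharbia and Gilbert (2012). Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix. *Math. Program.*
- Cao and Wang (2026). Renewable online expectile regression for heterogeneous streaming data with abnormal batches. arXiv:2609.33349.
- Curtis, Han and Robinson (2015). A globally convergent primal-dual active-set framework for large-scale convex quadratic optimization. *Comput. Optim. Appl.*
- Daouia, Stupfler and Usseglio-Carleve (2024). An expectile computation cookbook. *Stat. Comput.*
- Drori and Teboulle (2014). Performance of first-order methods for smooth convex minimization: a novel approach. *Math. Program.*
- Efron (1991). Regression percentiles using asymmetric squared error loss. *Statist. Sinica.*
- Eilers and Boelens (2005). Baseline correction with asymmetric least squares smoothing. Technical report, Leiden.
- Goujaud, Taylor and Dieuleveut (2023). Provable non-accelerations of the heavy-ball method. Preprint.
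- Griewank, Bernt, Radons and Streubel (2015). Solving piecewise linear systems in abs-normal form. *Linear Algebra Appl.*
- Hintermüller, Ito and Kunisch (2002). The primal-dual active set strategy as a semismooth Newton method. *SIAM J. Optim.*
- Kim and Park (2011). Fast nonnegative matrix factorization: an active-set-like method and comparisons. *SIAM J. Sci. Comput.*
- Kostrikov, Nair and Levine (2022). Offline reinforcement learning with implicit Q-learning. *ICLR.*
- Lessard, Recht and Packard (2016). Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*
- Mangasarian (2002). A finite Newton method for classification. *Optim. Methods Softw.*
- Mangasarian (2009). A generalized Newton method for absolute value equations. *Optim. Lett.*
- Mangasarian and Meyer (2006). Absolute value equations. *Linear Algebra Appl.*
- Newey and Powell (1987). Asymmetric least squares estimation and testing. *Econometrica.*
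- Schnabel and Eilers (2009). Optimal expectile smoothing. *Comput. Statist. Data Anal.*
- Zames and Falb (1968). Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control.*
- Ziegel (2016). Coherence and elicitability. *Math. Finance.*

## A PROOF OF LEMMA 1 AND PROPOSITION 1

**Proof of Lemma 1.** Write $\sqrt{1-z}=1-\sum_{l\ge1}\beta_lz^l$ for $|z|\le1$. The coefficients $\beta_l$ are positive, strictly decreasing, and sum to $1$. For $\nu\in(0,1]$ and $\zeta=e^{i\omega}$, the symbol of $\Lambda$ is
$$\sqrt{1-\nu\zeta}\,\sqrt{1-\nu/\zeta}=L(\nu)-\sum_{j\ne0}J_j\zeta^j,$$
where, for $j\ge1$,
$$J_j=J_{-j}=\nu^j\Big(\beta_j-\sum_{l\ge1}\nu^{2l}\beta_l\beta_{l+j}\Big)>0.\tag{4}$$
Both factors converge absolutely for $\nu\le|\zeta|\le1/\nu$, and their product vanishes at $\zeta=\nu$. On the line, this gives the signs of the entries and $\Lambda t=0$.

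On the circle, the entries are obtained by summing the coefficients for $\nu=1$ over residue classes modulo $K$. The same two conclusions follow. The diagonal entry is the mean of the symbol, which is
$$\frac1K\sum_{j=0}^{K-1}2\sin\frac{\pi j}K=\frac2K\cot\frac\pi{2K}=\frac1{\gamma_K}.$$

In both settings, the mean of $|\nu-e^{-i\omega}|$ is at least the mean of $\operatorname{Re}(\nu-e^{-i\omega})$, which is $\nu$. Hence $\lambda\ge1$. ∎

Let $U$ be the convolution with symbol $(\nu-e^{-i\omega})/|\nu-e^{-i\omega}|$. On the circle, we set this symbol to $1$ at $\omega=0$. Then $U$ is real and orthogonal, it commutes with $\Lambda$, and $D=U\Lambda$.

**Lemma 2 (Isolated Jumps).** *Let $F$ be a finitely supported sequence. Let $E$ be a finite set with no two consecutive indices, on which $DF\ge0$. Then*
$$\Big|\,\|F\|_\Lambda^2-\frac2\nu\sum_{k\in E}(DF)_k(\Lambda F)_k\Big|\le\lambda\|F\|_\Lambda^2 .$$

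**Proof.** Fix a sign $\pm$. Put $\alpha=(DF\pm\Lambda F)_+\mathbf 1_E$ and $h=(U^\top\pm I)\alpha$. Then
$$\langle h,\Lambda F\rangle=\langle\alpha,DF\pm\Lambda F\rangle=\|\alpha\|^2,\qquad
\|h\|_\Lambda^2=2\langle\alpha,\Lambda\alpha\rangle\pm2\langle\alpha,D\alpha\rangle .$$
Since $E$ has no consecutive indices, $\langle\alpha,D\alpha\rangle=\nu\|\alpha\|^2$. Since $\alpha\ge0$, Lemma 1 gives $\langle\alpha,\Lambda\alpha\rangle\le\nu\lambda\|\alpha\|^2$. The Cauchy–Schwarz inequality for $\Lambda$ now yields
$$\|\alpha\|^2\le2\nu(\lambda\pm1)\|F\|_\Lambda^2.$$
For real $a\ge0$ and any real $b$, we have $4ab\le(a+b)_+^2$. Therefore
$$\pm4\sum_{k\in E}(DF)_k(\Lambda F)_k\le\|\alpha\|^2\le2\nu(\lambda\pm1)\|F\|_\Lambda^2 .$$
The two choices of sign give the two sides of the claim. ∎

**Proof of Proposition 1.** The quantity $\langle v,\Lambda f\rangle$ is affine in the signs assigned to zeros, and depends on finitely many of them. So we may assume that all $\sigma_k\in\{-1,1\}$. Negating $(r,\sigma,c)$ negates $f$ and preserves $v$, so we may also assume $c\ge0$.

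Let $r^+$ and $r^-$ be the positive and negative parts of $r$. Put $P=t(r^+-c)$ and $N=tr^-$. Both are finitely supported, and $f=P-N$. Define the finite sets
$$E_+=\{k:r_k>0,\ \sigma_{k-1}=-1\},\qquad E_-=\{k:r_k<0,\ \sigma_{k-1}=1\}.$$
Let $P'=tr^+\mathbf 1_{E_+}$ and $N'=N\mathbf 1_{E_-}$. Then $v=(P-2P')+(N-2N')$, and
$$\langle v,\Lambda f\rangle=\langle P-2P',\Lambda P\rangle-\langle N-2N',\Lambda N\rangle+2\langle P',\Lambda N\rangle-2\langle N',\Lambda P\rangle.\tag{5}$$

*The first two terms.* If $k\in E_+$, then $r^+_{k-1}=0$. So $E_+$ has no consecutive indices, and on $E_+$,
$$(DP)_k=t_{k-1}(r_k^+-r_{k-1}^+)=\nu P'_k\ge0.$$
Lemma 2 bounds the first term of (5) in absolute value by $\lambda\|P\|_\Lambda^2$. The same argument with $E_-$ bounds the second by $\lambda\|N\|_\Lambda^2$.

*The last two terms.* Since $\Lambda t=0$, we have $\Lambda P=\Lambda(tr^+)$. The supports of $r^+$ and $r^-$ are disjoint, so
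$$\chi:=-\langle N,\Lambda P\rangle=\sum_{j\ne k}(-\Lambda_{jk})\,t_jr_j^+\,t_kr_k^-$$
is a sum of nonnegative terms. Both $-\langle P',\Lambda N\rangle$ and $-\langle N',\Lambda P\rangle$ are partial sums of it, so they lie in $[0,\chi]$. The last two terms of (5) thus total at most $2\chi$ in absolute value.

Since $\|f\|_\Lambda^2=\|P\|_\Lambda^2+\|N\|_\Lambda^2+2\chi$ and $\lambda\ge1$, the result follows. ∎

## B PROOF OF THEOREM 1(iii) AND THEOREM 2

Negating $y$ exchanges $\gamma$ and $-\gamma$, so we take $\gamma>0$. We first show how to turn a strictly dissipative trajectory into a regression problem.

**Lemma 3 (Realization).** *Let $I$ be a finite set. For $k\in I$, let $r_k\in\mathbb R^m$, $\pi_k\in\{-1,1\}^m$ and $s_k=(1+\gamma\pi_k)r_k$. Assume that*
$$\Big\langle\sum_ka_kr_k,\sum_ka_ks_k\Big\rangle<0\quad\text{whenever }a\ne0\text{ and }\sum_ka_k=0.\tag{6}$$
*Then there are vectors $h_k\in(0,\infty)^{|I|}$ and data $(X,y)$, where $X$ has $|I|-1$ independent columns, with the following property. For each $k$, least squares with weights $1+\gamma(\pi_k,-\pi_k,\mathbf 1)$ has residual*
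$$R_k=\Big(r_k,\ -\frac{s_k}{\sqrt{1-\gamma^2}},\ h_k\Big)\in\mathbb R^{2m+|I|}.$$
*Moreover, $(1+\gamma)\|h_j-h_k\|^2=-2\langle r_j-r_k,s_j-s_k\rangle$.*

**Proof.** Let $G_{jk}=\langle r_j,s_k\rangle+\langle r_k,s_j\rangle$. By (6), $G$ is negative definite on $\mathbf 1^\perp$. Hence $T\mathbf 1\mathbf 1^\top-G\succ0$ for all large $T$. Choose independent vectors $h_k\in\mathbb R^{|I|}$ with
$$(1+\gamma)\langle h_j,h_k\rangle=T-G_{jk}.$$
Their distances are as stated and do not depend on $T$, while their norms tend to infinity with $T$. Rotate them so that one is a positive multiple of $\mathbf 1$. For large $T$, all of them then have positive entries.

The weighted version of $R_k$ is $S_k=(s_k,\,-\sqrt{1-\gamma^2}\,r_k,\,(1+\gamma)h_k)$. Thus $\langle R_j,S_k\rangle=T$ for all $j,k$. Fix $o\in I$, let $y=R_o$, and let $X$ have the columns $R_o-R_j$ for $j\ne o$. Then $R_k\in y+\operatorname{range}X$ and $X^\top S_k=0$, which are the normal equations. ∎

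Note that $\operatorname{sgn}R_k=(\operatorname{sgn}r_k,-\operatorname{sgn}r_k,\mathbf 1)$. So Algorithm 1 maps $R_j$ to $R_k$ whenever $\operatorname{sgn}r_j=\pi_k$.

**The Extremal Profile** On either the circle or the line, suppose that $\gamma\lambda>1$. For $0<\eta<\lambda-1/\gamma$, define
$$f=\delta_0+U^\top\delta_0,\qquad g=(1+\gamma)f-2\gamma(1+\lambda-\eta)\delta_0.\tag{7}$$
Since $DU^\top=\Lambda$, we have
$$(Df)_0=\nu(1+\lambda).\tag{8}$$
Since $|\hat f-1|=1$, we have $2\operatorname{Re}\hat f=|\hat f|^2$. Also $\hat f(\omega)\ne0$ for $\omega\ne0$, because $\nu-e^{-i\omega}$ is then not a negative real number. Consequently,
$$\operatorname{Re}\big(\hat f\,\overline{\hat g}\big)=\big(1-\gamma(\lambda-\eta)\big)|\hat f|^2<0\qquad(\omega\ne0).\tag{9}$$

**Proof of Theorem 1(iii).** We work on the circle, where $\gamma\lambda=\gamma/\gamma_K>1$. The sequence $u=U^\top\delta_0$ satisfies $\Lambda u=D^\top\delta_0=\delta_0-\delta_{-1}$, so it is not constant. By Lemma 1, $\Lambda u$ is strictly negative at any minimizer of $u$. Hence $-1$ is the unique minimizer of $u$, and therefore of $f$.

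Let $p=f-f_{-1}-\eta$. For small $\eta$, this sequence is negative at $-1$ and positive elsewhere. By (8), $p_0=1+\lambda-\eta$. For $i,k\in\mathbb Z/K\mathbb Z$, set
$$r_k(i)=p_{k-i},\qquad \pi_k=\operatorname{sgn}r_{k-1}.$$
Up to additive constants, $r_k(i)=f_{k-i}$ and $s_k(i)=g_{k-i}$. For $a$ summing to zero, Parseval's identity shows that the left side of (6) equals
$$\frac1K\sum_{\omega\ne0}|\hat a|^2\operatorname{Re}\big(\hat f\,\overline{\hat g}\big).$$
This is negative for $a\ne0$, by (9).

Lemma 3 now gives a cycle $R_0,\dots,R_{K-1}$ with $n=3K$ and $d=K-1$. Its sign patterns are distinct, and no entry is zero. ∎

**Proof of Theorem 2.** Choose $K$ with $\gamma_K<\gamma$. Take the data $(X,y)$ just constructed, and write $R_0=y-X\theta_0$. A weighted least squares fit depends continuously on the data and weights when the design has full column rank. Only finitely many sign patterns are involved below, and no residual is zero. So small perturbations preserve the whole sequence of patterns.

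*Initialization.* Let $\xi=X^\top R_0/(2\gamma)$. Append two rows, both with covariate $\varepsilon\xi$, and with responses $(1-\gamma)/\varepsilon$ and $-(1+\gamma)/\varepsilon$. For bounded $\theta$ and small $\varepsilon>0$, their residuals have signs $(+,-)$.

With weights $1+\gamma$ and $1-\gamma$, these rows contribute $-2\varepsilon^2\xi\xi^\top\theta$ to the normal equations. So the cycle persists. With unit weights, the normal equations become
$$X^\top(y-X\theta)-X^\top R_0-2\varepsilon^2\xi\xi^\top\theta=0 .$$
The ordinary least squares fit thus tends to $\theta_0$ as $\varepsilon\to0$. Fix $\varepsilon$ so small that its sign pattern lies on the cycle.

*Intercept.* Append two more rows with zero covariates and responses $1-\gamma$ and $-(1+\gamma)$. Add a new column equal to $1$ on these two rows and to $\varepsilon'$ on all others.

At $\varepsilon'=0$ the problem decouples. The new rows have residuals $(1,-1)$ under ordinary least squares, and $(1-\gamma,-1-\gamma)$ afterwards. So the algorithm still enters the cycle for some small $\varepsilon'>0$.

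Now divide each row by its entry in the new column, and give it a probability proportional to the square of that entry. This changes neither the fits nor the signs, and the new column becomes the intercept.

*Sampling.* A sample from this distribution replaces the probabilities by empirical frequencies. By Hoeffding's inequality, these are close enough to preserve all the patterns with probability at least $1-Ce^{-cn}$. ∎

## C PROOF OF THEOREM 3

**Upper Bound** Let $e_k=r_k-r^*$, and fix a sign vector $\sigma^*$ of $r^*$. If $\sigma,\sigma'$ are sign vectors of $r,r'$, then entrywise
$$|(\sigma-\sigma')r|\le2|r-r'|,\tag{10}$$
because the signs can differ only where $rr'\le0$.

For $k\ge1$, the difference $s_k-s^*$ can be written in two ways:
$$\begin{aligned}
s_k-s^*&=(1+\gamma\sigma_{k-1})e_k+\gamma(\sigma_{k-1}-\sigma^*)r^*\\
&=e_k+\gamma(|r_k|-|r^*|)+\gamma(\sigma_{k-1}-\sigma_k)r_k .
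\end{aligned}$$
Take the inner product of each with $e_k$, and use (10) and $\langle e_k,s_k-s^*\rangle\le0$. Since $2|\gamma|/(1-|\gamma|)=\kappa-1$, we obtain
$$\|e_k\|\le(\kappa-1)\|e_{k-1}\|,\qquad\|e_k\|\le(\kappa-1)\|r_k-r_{k-1}\|.\tag{11}$$
The first inequality settles the case $k=1$.

We now work on the line with $\nu\in(\mu,1)$. By (2) and (3),
$$\Delta:=1-|\gamma|\lambda\ \ge\ 1-\sqrt{\mu/\nu}\ >\ 0 .$$
Define the vector-valued sequences $f_j=t_je_j$ and $g_j=t_j(s_j-s^*)$ for $j\ge1$, and set $f_j=g_j=0$ for $j\le0$. They are finitely supported by Theorem 1(ii). Each pair $(f_j,g_j)$ lies in the direction space of $\mathcal A$, and $\Lambda\succeq0$. Hence $\langle g,\Lambda f\rangle\le0$.

Apply Proposition 1 to each coordinate of the sequence that equals $(r_j,\sigma_j)$ for $j\ge1$ and $(r^*,\sigma^*)$ for $j\le0$. For this sequence,
$$f+\gamma v=g+\nu^{-1}b\,\delta_1,\qquad b=\gamma(\sigma^*-\sigma_0)r_1.$$
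Writing $r_1=r^*+e_1$ and using (10) and (11), we get
$$\|b\|\le2|\gamma|(\|e_0\|+\|e_1\|)\le2|\gamma|\kappa\|e_0\|.$$
By Proposition 1 and the Cauchy–Schwarz inequality,
$$\Delta\|f\|_\Lambda^2\le\langle f+\gamma v,\Lambda f\rangle\le\nu^{-1}\sqrt{L(\nu)}\,\|b\|\,\|f\|_\Lambda .$$
Since $|\gamma|\sqrt{L(\nu)}/\nu\le|\gamma|\lambda<1$, it follows that $\|f\|_\Lambda\le2\kappa\|e_0\|/\Delta$.

For $k\ge2$ we have $(Df)_k=t_{k-1}(r_k-r_{k-1})$. Also $\|Df\|^2=\langle f,\Lambda^2f\rangle\le2\|f\|_\Lambda^2$. The second inequality in (11) therefore gives
$$\|e_k\|\le\frac{2\sqrt2\,\kappa(\kappa-1)}{\Delta}\,\nu^{k-1}\|e_0\| .$$
Choose $\nu=\mu^{k/(k+1)}$. Then $\nu^{k-1}\le\mu^{k-2}$ and
$$\Delta\ge1-\mu^{1/(2k+2)}\ge\frac{1-\mu}{2k+2}.$$
Finally, $\kappa\le8.32$ and $\kappa-1\le2\mu/(1-\pi/4)\le9.32\,\mu$. The bound follows because $4\sqrt2\cdot8.32\cdot9.32<440$.

**Lower Bound** Take $\gamma>0$ and work on the line with $\nu<\mu$, so that $\gamma\lambda>1$. From now on, $f$ and $g$ are the scalar sequences in (7).

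We first locate the minimum of $\nu^jf_j$. With $\zeta=e^{i\omega}$,
$$\hat f=1-\zeta\,\frac{\sqrt{1-\nu/\zeta}}{\sqrt{1-\nu\zeta}}.$$
We have $(1-z)^{-1/2}=\sum_{m\ge0}\bar\beta_mz^m$, where $\bar\beta_m=\sum_{l>m}\beta_l$. Expanding the product shows that $f_j>0$ for $j\ge0$. It also shows that, for $m\ge0$,
$$\nu^{-1-m}f_{-1-m}=-\frac{B_m}\nu,\qquad B_m=\bar\beta_m-\sum_{l\ge1}\nu^{2l}\beta_l\bar\beta_{m+l}.$$
Here $B_0>0$, and $B_m-B_{m+1}=\nu^{-m-1}J_{m+1}>0$ by (4).

Put $c=B_0/\nu-\eta$ and $p_j=c+\nu^jf_j$. For small $\eta$, we have $c>0$, $p_{-1}=-\eta$, and $p_j>0$ for all $j\ne-1$. By (8), $p_0=1+\lambda-\eta$.

Fix $k$ and take the index set $I=\{0,\dots,k,*\}$. For coordinates $|i|\le N$ and $0\le j\le k$, define
$$r_j(i)=\nu^ip_{j-i},\qquad\pi_j(i)=\operatorname{sgn}p_{j-1-i},\qquad r_*(i)=\nu^ic,\qquad\pi_*(i)=1 .$$
Then $r_j(i)-r_*(i)=\nu^jf_{j-i}$ and $s_j(i)-s_*(i)=\nu^jg_{j-i}$. As $N\to\infty$, the quadratic form in (6), written in the free variables $a_0,\dots,a_k$, converges to
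$$\frac1{2\pi}\int_0^{2\pi}\Big|\sum_{j=0}^ka_j\nu^je^{-ij\omega}\Big|^2\operatorname{Re}\big(\hat f\,\overline{\hat g}\big)\,d\omega .$$
This limit is negative definite by (9), so (6) holds for all large $N$.

Lemma 3 gives a data set on which Algorithm 1 visits $R_0,\dots,R_k$. The vector $R_*$ is a fixed point, hence the solution. By the distance formula of Lemma 3, as $N\to\infty$,
$$\|R_j-R_*\|^2\longrightarrow\nu^{2j}\Big(\|f\|^2+\frac{\|g\|^2}{1-\gamma^2}-\frac{2\langle f,g\rangle}{1+\gamma}\Big).$$
The bracket is positive by (9), and it does not depend on $j$. Hence $E_k\ge\nu^k$. Letting $\nu\uparrow\mu$ concludes the proof. ∎

## D PROOF OF COROLLARIES 1 AND 2

**Proof of Corollary 1.** Rescale $F$ so that $m=1-\gamma$ and $M=1+\gamma$. Fix $k$. Take a compact interval whose interior contains $0$, all $\langle x_i,\theta^*\rangle$, and all $\langle x_i,\theta_j\rangle$ for $j\le k$. On this interval, each continuous monotone function $\ell_i''$ is a uniform limit of step functions
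$$z\mapsto\sum_lw_{il}\big(1+\gamma\operatorname{sgn}(\epsilon_i(z-c_{il}))\big),\qquad w_{il}>0,\quad\sum_lw_{il}=1,\quad\epsilon_i=\pm1 .$$
Knots $c_{il}$ outside the interval supply the constant part.

Replace $\ell_i$ by the piecewise quadratic with this second derivative and the same derivative at $0$. Newton's method for the new objective is Algorithm 1 with residuals $\sqrt{w_{il}}\,\epsilon_i(\langle x_i,\theta\rangle-c_{il})$, and with a linear term added to $\Omega$. The distance between the residuals at $\theta$ and $\theta'$ is $\|X(\theta-\theta')\|$. So the claimed bound holds for each approximation, by Theorem 3.

The first two derivatives of the approximating losses converge uniformly on the interval, and the objectives are uniformly strongly convex. Hence their minimizers converge to $\theta^*$, and by induction their first $k$ iterates converge to those for $F$. The bound passes to the limit. The Newton update is a continuous function of $X\theta_k$ alone, so $\theta_k\to\theta^*$.

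If $M/m>\kappa_\star$, take a cycle from Theorem 1(iii). In the second derivative of the loss, replace $\operatorname{sgn}$ by an odd, continuous, nondecreasing function that agrees with it outside a small neighbourhood of $0$. By oddness, the first derivative can be kept unchanged outside that neighbourhood. No residual on the cycle is zero, so the cycle persists. ∎

**Proof of Corollary 2.** We use a form of the standard equivalence between absolute value equations and complementarity problems (Mangasarian and Meyer, 2006). For $\rho\in(0,1)$, put $\gamma=2\rho/(1+\rho^2)$, so that $\sqrt\kappa=(1+\rho)/(1-\rho)$. The value $\rho=\rho_\star$ gives $\gamma=\pi/4$ and $\kappa=\kappa_\star$. Consider the linear bijection
$$r=z-\rho u,\qquad s=\frac{1-\rho^2}{1+\rho^2}\,(z+\rho u).\tag{12}$$
For differences of points, $\langle\Delta r,\Delta s\rangle$ is a positive multiple of $\|\Delta z\|^2-\rho^2\|\Delta u\|^2$. So (12) maps any $n$-dimensional affine space on which $\|\Delta z\|\le\rho\|\Delta u\|$ to one that satisfies Assumption 1.

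For $\sigma=\pm1$, the scalar relation $u=\sigma z$ is equivalent to $s=(1+\gamma\sigma)r$. The relation $u=0$ is equivalent to $s=(1-\gamma\rho)r$, which is an admissible tie rule. In all three cases, $r$ and $z$ have the same sign. Hence (12) turns the iteration $u_{k+1}=\operatorname{sgn}(z_k)z_{k+1}$ on such a space into a Newton sequence.

*Termination.* For (i), use the space $u=Az-b$ with $\rho=\rho_\star$.

For (ii), multiplying $(H,h)$ by a positive number does not change the free sets. So we may assume that the spectrum of $H$ lies in $[\kappa_\star^{-1/2},\kappa_\star^{1/2}]$. Put $z=x-w$ and $u=x+w$. Then $u_i=z_i$ on the free set and $u_i=-z_i$ off it. Moreover,
$$\|\Delta z\|=\|(I-H)\Delta x\|\le\rho_\star\|(I+H)\Delta x\|=\rho_\star\|\Delta u\| .$$
In both cases, Theorem 1(ii) gives termination.

*Cycles.* Let $\rho>\rho_\star$ and take a cycling data set from Theorem 1(iii). Let $\Pi$ be the orthogonal projection onto the range of $X$, and let $\Pi'=I-\Pi$. The corresponding space is
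$$\mathcal A=\{(r,s):\Pi'r=\Pi'y,\ \Pi s=0\}.$$
Under (12), it becomes $u=Az-b$ with
$$A=\rho^{-1}(\Pi'-\Pi),\qquad b=\rho^{-1}\Pi'y .$$
In the variables $(x,w)$, it becomes $w=Hx+h$ with
$$H=\kappa^{1/2}\Pi+\kappa^{-1/2}\Pi',\qquad h=-\frac{\Pi'y}{1+\rho}.$$
The matrix $A$ is symmetric with $\|A^{-1}\|=\rho$, and $H$ has condition number $\kappa$. The cycle has no ties, so it is a cycle of both methods. ∎
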